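\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{lemmaagain}{Lemma~\ref{lem:cont}}
\newtheorem*{corollaryagain}{Corollary~\ref{cor:uncountable}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vu}{{\bm{u}}}

\title{The Responsibility Problem via a Single Odd Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any rule for listing the elements of $n$-point subsets of $\R^d$, with
$n,d\geq2$, has uncountably many discontinuities, a fact known as the
\textit{responsibility problem}. Earlier proofs of discontinuity analyse the
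permutation that the rule applies. We instead take one inner product, which is
odd and never zero, and conclude by the intermediate value theorem.
\end{abstract}

\section{Introduction}

A neural network that predicts a set must decide which of its outputs will
carry which element. The \textit{responsibility problem} \citep{zhang2020} is
that this decision cannot be made continuously. It has been observed in
experiments and has shaped the design of set prediction models
\citep{zhang2019}.

The closest earlier proof, and the simplest we know of, is that of
\citet{zhang2020}. They rotate a symmetric set until it coincides with itself,
locate an angle at which the outputs exchange responsibilities, and show that
the list jumps there. Their formal argument uses two antipodal points, to which
larger sets are reduced. \citet{hayes2023} state the result in the form proved
here, with uncountably many discontinuities. They treat sorting and non-sorting
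maps separately and invoke a classification of ordered vector spaces, although
uncountability can also be obtained by rescaling the rotation argument.
\citet{dym2024} derive discontinuity from a general theorem on free actions of
finite groups on connected spaces, applied to the space of lists of distinct
points.

We keep the half-turn of \citet{zhang2020}, but place \emph{all} $n$ points on
one line. Whichever two elements are listed first, their difference then
orients that line, and the lines through the origin cannot be oriented
continuously. This last fact is classical, as is its proof by an odd function
\citep[Theorem~2.1]{milnor1974}, which is the one-dimensional Borsuk--Ulam
argument. Our contribution is the reduction to it. There is no assignment of
elements to outputs to follow, no switching angle to locate, no jump to
estimate, and no passage from two points to $n$. We give the whole argument,
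using no theorem beyond the intermediate value theorem.

\section{The Responsibility Problem}

We work in the setting of \citet{hayes2023}. Fix $n,d\geq2$, and write $\Theta$
for the collection of $n$-element subsets of $\R^d$. The class $\cF$ consists
of all maps $f\colon\Theta\to\R^{n\times d}$ whose rows
$f_1(\bt),\dots,f_n(\bt)$ list the elements of $\bt$, in an order that may
depend arbitrarily on $\bt$. Matrices are compared in the Frobenius norm, and
sets by
\[
d_\Theta(\bt,\bt')=
\Bigl\lVert\,\sum_{\vu\in\bt}\phi(\vu)-\sum_{\vu\in\bt'}\phi(\vu)\Bigr\rVert_p,
\]
where $\phi\colon\R^d\to\R^m$ is any continuous map.\footnote{We do not need
$d_\Theta$ to separate distinct sets. The hypothesis $n\geq2$ is implicit in
\citet{hayes2023} and is necessary: for $n=1$, $p=2$ and $\phi$ the identity,
the only map in $\cF$ is an isometry.}

\begin{definition}
For non-zero $\vx\in\R^d$, let $\bt_\vx\in\Theta$ consist of $n$ equally spaced
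points from $-\vx$ to $\vx$, endpoints included.
\end{definition}

By symmetry, $\bt_{-\vx}=\bt_\vx$. The only property of $d_\Theta$ that we use
is the following, which is checked in one line in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:cont}
The map $\vx\mapsto\bt_\vx$ is continuous.
\end{lemma}

\begin{theorem}\label{thm:main}
Every $f\in\cF$ is discontinuous. More precisely, every circle $C\subset\R^d$
centred at the origin contains a point $\vx$ such that $f$ is discontinuous at
$\bt_\vx$.
\end{theorem}

\begin{proof}
Otherwise, by Lemma~\ref{lem:cont}, the function
\[
h(\vx)=\bigl\langle f_1(\bt_\vx)-f_2(\bt_\vx),\,\vx\bigr\rangle
\]
is continuous on some such $C$. Since $\bt_{-\vx}=\bt_\vx$, we have
$h(-\vx)=-h(\vx)$, so the intermediate value theorem on a semicircle gives an
$\vx\in C$ with $h(\vx)=0$. But $f_1(\bt_\vx)$ and $f_2(\bt_\vx)$ are distinct
multiples of $\vx$, so $h(\vx)\neq0$, a contradiction.
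\end{proof}

Varying the radius of $C$ gives the count (proof in Appendix~\ref{app:proofs}).

\begin{corollary}\label{cor:uncountable}
Every $f\in\cF$ is discontinuous at uncountably many $\bt\in\Theta$.
\end{corollary}

\section{Conclusion}

We have recovered Theorem~2 and Corollary~1 of \citet{hayes2023} in full, for
all $n,d\geq2$ at once, from a single odd function. The proof reads only two
rows of the output, so even selecting an ordered pair of distinct elements
forces uncountably many discontinuities. It also applies unchanged to any
notion of distance between sets for which Lemma~\ref{lem:cont} holds, including
the Hausdorff, Chamfer and linear assignment distances.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemmaagain}
The map $\vx\mapsto\bt_\vx$ is continuous.
\end{lemmaagain}

\begin{proof}
The elements of $\bt_\vx$ are $c_1\vx,\dots,c_n\vx$, where
$c_k=(2k-n-1)/(n-1)$. As $\phi$ is continuous,
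\[
d_\Theta(\bt_\vx,\bt_\vy)
=\Bigl\lVert\,\sum_{k=1}^n\bigl(\phi(c_k\vx)-\phi(c_k\vy)\bigr)\Bigr\rVert_p
\longrightarrow0
\qquad\text{as }\vy\to\vx. \qedhere
\]
\end{proof}

For the Hausdorff, Chamfer and linear assignment distances, the lemma holds
because matching $c_k\vx$ with $c_k\vy$ moves each point by at most
$\lVert\vx-\vy\rVert_2$.

\begin{corollaryagain}
Every $f\in\cF$ is discontinuous at uncountably many $\bt\in\Theta$.
\end{corollaryagain}

\begin{proof}
Since $d\geq2$, there is a circle of each radius $r>0$ about the origin, and
Theorem~\ref{thm:main} gives a discontinuity at a set of diameter $2r$. Sets of
different diameters are distinct.
\end{proof}

\end{document}
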